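# The Sample Complexity of Testing for Typicality with an Ensemble of Learned Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Laine and Tomlin proposed accepting a batch of data only if it is typical for every member of an ensemble of $K$ learned densities, and left the error rates of this test open. We determine the batch size that the best such test needs when the base distribution is uniform on a large alphabet of $D$ symbols and anomalies are at total variation distance at least $\varepsilon\le1/16$. With $\ell=\log\min(3K,D)$ and $t=\varepsilon\sqrt{\ell\log 3K}$, the answer is $D\ell/\sinh^2(\Theta(t))$. The lower bound holds for every $K$ and every training procedure. The upper bound holds when $\log3K\le(\log D)^{3/2}$ and $t\le\log D$. For fixed $\varepsilon$, reaching the order $\sqrt D$ of unrestricted tests takes $D^{\Theta(1/\varepsilon^2)}$ members. For an arbitrary base distribution and shifts in $D$ whitened features of norm $O(\sqrt D)$, we prove a lower bound of order $D/(\varepsilon^2\log3K)$ whenever $\varepsilon\log 3K$ is small. Finally, on a finite alphabet we show that a different rule, applied to an ordinary posterior ensemble, improves with $\sqrt K$ until it reaches the minimax two-sample rate.

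## 1 Introduction

A deployed model should be able to notice that its inputs no longer resemble its training data. A common approach is to learn a density and check that the average negative log-likelihood of a new batch is close to the entropy of that density (Nalisnick et al., 2019). Because a learned density makes mistakes, Laine and Tomlin (2020) proposed training several and intersecting their typical sets. They argued that the intersection can approximate the typical set of the true distribution, and asked for error bounds for the resulting test.

Classical theory gives two benchmarks. On $D$ symbols, detecting a change of size $\varepsilon$ from the uniform distribution takes $\Theta(\sqrt D/\varepsilon^2)$ samples (Paninski, 2008; Valiant and Valiant, 2017). Learning the new distribution from scratch takes $\Theta(D/\varepsilon^2)$. We ask where the ensemble test lies between them, and what each additional member buys.

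Our contributions are the following.

- We prove a lower bound for every base distribution. If $\varepsilon\log 3K$ is small, detecting a shift in $D$ whitened features of norm $O(\sqrt D)$ by intersecting typical sets costs as much as estimating the shift, up to a factor $\log 3K$ (Theorem 1).
- For the uniform base distribution we find the trade-off between ensemble size and batch size, in the range stated in the abstract (Theorem 2). This is our main result. The gain from the ensemble is first logarithmic in $K$, then a small power of $K$, and slows again once $K$ exceeds $D$.
- On a finite alphabet with an unknown base distribution, we give a rule that uses a posterior ensemble far more efficiently (Theorem 3).

## 2 Preliminaries

Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. Let $q_1,\dots,q_K$ be strictly positive densities with finite entropies $h(q_k)$. Their *multi-typical set* with tolerance $\omega$ is

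$$T=\Big\{x^n:\ \max_{k\le K}\Big|-\frac1n\sum_{i=1}^n\log q_k(x_i)-h(q_k)\Big|<\omega\Big\}.$$

We write $L=\log 3K$ throughout.

### 2.1 Hypothesis Testing

The batch $x^n$ is drawn i.i.d. from either the base distribution $p$ or an alternative $r\in\mathcal R$. A *$K$-member test* is a random choice of $(q_1,\dots,q_K,\omega)$, independent of the batch, and it accepts when $x^n\in T$. The law of this choice may depend on $p$, $n$ and $\mathcal R$, but not on $r$. This covers every architecture, optimizer and amount of training data.

A test *succeeds* if it errs with probability at most $1/4$ under $p$ and under each $r\in\mathcal R$. Probabilities are taken over both the ensemble and the batch.

### 2.2 Multi-Typical Sets as Polyhedra

The set $T$ is an intersection of $2K$ half-spaces in the vector of summed log-likelihoods. On a finite alphabet it is also an intersection of $2K$ half-spaces in the vector of counts. Our lower bounds use only this fact, so they allow each member its own center and tolerance.

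For uniform $p$ on $[D]$ there is a converse. Any intersection of slabs

$$\Big|\sum_i f_k(x_i)-n\,\mathbb E_pf_k\Big|\le\tau_k,\qquad k\le K,\tag{1}$$

is the multi-typical set of densities arbitrarily close to $p$. To see this, enlarge each $\tau_k$ slightly so that the set is unchanged and no batch lies on a boundary. Then rescale so that $\tau_k=1$. Take $q_k\propto e^{-uf_k}$ and $\omega=u/n$. The typical set of $q_k$ is $\{|\sum_if_k(x_i)-n\mathbb E_{q_k}f_k|<1\}$, which equals the slab for small $u>0$.

## 3 Case Study on the Uniform Distribution

This section gives the intuition for Theorem 2. Let $p$ be uniform on $[D]$, let $N_x$ be the count of symbol $x$ in the batch, and put $\lambda=n/D$.

Every batch is typical for $p$. A procedure that recovered the true typical set exactly would therefore detect nothing.

A learned density does better because of its errors. Fit $q_k$ by maximum likelihood to its own training sample of size $N$. As $N\to\infty$, its typicality statistic is

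$$-\frac1n\sqrt{D/N}\,\sum_xg_k(x)(N_x-\lambda)+O_P(1/N),$$

where $g_k$ converges in law to a standard Gaussian vector minus its coordinate mean. Each member thus measures a random projection of the counts, with variance $\sum_x(N_x-\lambda)^2$.

An anomaly of size $\varepsilon$ inflates this variance by a factor of about $1+\lambda\varepsilon^2$. The maximum of $K$ Gaussians determines their variance to relative precision $1/L$. This suggests $n\asymp D/(\varepsilon^2L)$, and Lemma 4 shows that this many samples suffice when $L\le\sqrt D$.

Large ensembles have a second option. An anomaly makes symbols with count $m$ more frequent by a factor of about $1+m^2\varepsilon^2$. A member that watches $1/(m\varepsilon)^2$ particular symbols can exploit this. It rarely fires, however, so many such members are needed. Theorem 2 shows that, in its range, no ensemble does essentially better than these two.

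## 4 Error Rates of Ensemble Tests

We begin with a bound for arbitrary base distributions.

**Theorem 1.** *Let $p$ be any distribution. Let $\varphi:\mathcal X\to\mathbb R^D$ have mean $0$ and covariance $I$ under $p$, with $\|\varphi(x)\|^2\le\sigma^2D$ for all $x$. Let $\mathcal R$ consist of all $r\le2p$ with $\|\mathbb E_r\varphi\|\ge\varepsilon$ and $\mathrm{TV}(r,p)\ge\varepsilon$. There is $c_\sigma>0$, depending only on $\sigma$, such that if $\varepsilon L\le c_\sigma$, every successful $K$-member test has*

$$n\ge\frac{c_\sigma D}{\varepsilon^2L}.$$

For any continuous $p$, the whitened indicators of $D+1$ equiprobable cells qualify with $\sigma=1$.

For comparison, the average of $\langle\varphi(x_i),\varphi(x_{i'})\rangle$ over $i\ne i'$ has mean $\|\mathbb E_r\varphi\|^2$ and variance $O(\|\mathbb E_r\varphi\|^2/n+D/n^2)$. It solves the same problem with $O(\sqrt D/\varepsilon^2)$ samples.

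Now let $p$ be uniform on $[D]$ and $\mathcal R=\{r:\mathrm{TV}(r,p)\ge\varepsilon\}$. Let $n^*$ be the least batch size for which some $K$-member test succeeds.

**Theorem 2.** *Let $D\ge C$, $0<\varepsilon\le1/16$ and $K\ge1$. Put $\ell=\min(L,\log D)$ and $t=\varepsilon\sqrt{L\ell}$.*

*(a) We always have $n^*\ge D\ell/\sinh^2(Ct)$.*

*(b) If $L\le(\log D)^{3/2}$ and $t\le\log D$, then $n^*\le D\ell/\sinh^2(ct)$.*

*(c) If $3K\le D^{c/\varepsilon^2}$, then $n^*\ge D^{0.99}$. If $K\ge D^{C/\varepsilon^2}$ and $D$ is large enough in terms of $\varepsilon$, then $n^*\le e^{C/\varepsilon^2}\sqrt D$.*

Within the range of (b), this gives three regimes.

| Regime | $n^*$, up to a constant factor |
|---|---|
| $t\le1$ | $D/(\varepsilon^2\log3K)$ |
| $t\ge1$ and $3K\le D$ | $D\log K\cdot K^{-\Theta(\varepsilon)}$ |
| $t\ge1$ and $3K\ge D$ | $D\log D\cdot\exp\big(-\Theta(\varepsilon\sqrt{\log K\log D})\big)$ |

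Both lower bounds rest on one idea. We couple a normal batch with an anomalous one so that their difference is symmetric. If the test separates them, the first violated half-space predicts the sign of the difference along its normal. But the index of that half-space carries at most $L$ nats, and our couplings let very little of this information reach the difference.

The ensemble itself holds much more information than the intersection uses. Let $p$ be an unknown distribution on $[D]$, and consider the following method.

1. From $N$ training points, form the posterior under the uniform prior on the simplex. Draw $q_1,\dots,q_K$ from it independently.
2. Let $K'=\lfloor K/2\rfloor$ and $f(x)=\big(\log q_{2k-1}(x)-\log q_{2k}(x)\big)_{k\le K'}$.
3. Using $n$ held-out points $y_i\sim p$, reject when

$$U:=\frac1{K'n(n-1)}\sum_{i\ne i'}\big\langle f(x_i)-f(y_i),\,f(x_{i'})-f(y_{i'})\big\rangle>\frac{4\varepsilon^2}{N+D}.$$

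This test asks whether the members disagree in the same way about different points of the batch.

**Theorem 3.** *Let $0<\varepsilon\le1$, $K\ge C$ and $1\le N\le D/\varepsilon^2$. For every $p$ on $[D]$, this test succeeds against $\{r:\mathrm{TV}(r,p)\ge\varepsilon\}$ whenever*

$$n\ge\frac{CD}{\varepsilon^2\sqrt{\min(K,N,D)}}.$$

Training points beyond $D/\varepsilon^2$ can be discarded. For $K\ge\min(N,D)$ and $n\le N$, this is the worst-case optimal rate of two-sample tests with access to the whole training set (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). With $N\ge D$, it reaches order $\sqrt D$ using $D$ members, where the intersection needs $D^{\Theta(1/\varepsilon^2)}$.

All three theorems are proved in the Appendix.

## 5 Related Work

Laine and Tomlin (2020) bound the error of the typicality test for the true density. Their exponent $\mathrm{KL}(r\|p)+h(r)-h(p)$ vanishes when $p$ is uniform. Choi et al. (2018) use the variance of an ensemble's log-likelihoods as an anomaly score, and Theorem 3 is in that spirit. Wang et al. (2020), Morningstar et al. (2021) and Le Lan and Dinh (2021) discuss limitations of typicality. Badaracco et al. (2026) include ensemble uncertainty in a goodness-of-fit test. We know of no earlier sample complexity bound for the multi-typical test.

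The closest mathematical work concerns polyhedra. Nazarov (2003) introduced the random polytopes behind Lemma 4. He also bounded the Gaussian surface area of $K$ intersected half-spaces by $O(\sqrt{\log K})$; see Klivans et al. (2008). De et al. (2024) bound how fast the Gaussian measure of such a set changes under dilation. For exactly Gaussian statistics, these results already yield the rate in our first regime. They do not apply to sums of arbitrary functions, and Theorem 2 shows that the Gaussian rate is wrong for large $t$.

Kane (2014) bounded the sensitivity of intersections of half-spaces on the Boolean cube. Lemma 1 adapts his argument to couplings of two different laws. Other comparison results for polyhedra appear in Chernozhukov et al. (2017) and O'Donnell et al. (2019).

The alternatives in Theorem 2 are those of Paninski (2008). The Fisher information bound in Theorem 1 follows Barnes et al. (2020), and the stopping argument in Lemma 3 is a simple form of one in Kabanov et al. (1986).

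The trade-off in Theorem 3 is essentially that of the protocol of Andoni et al. (2019), which combines a random sketch with the flattening of Diakonikolas and Kane (2016). Our observation there is that a posterior ensemble performs both steps by itself.

## 6 Conclusion

For the uniform base distribution, in the range of Theorem 2, we have determined how the batch size of the multi-typical test depends on the ensemble size. Errors in learned models can give the test power that the true model lacks, but intersection is an inefficient way to combine them.

Several questions remain. The constants inside the $\sinh$ do not match. For large $t$ our optimal members are designed, and we do not know whether a natural training procedure produces them. We also have not shown that Theorem 3 is optimal when $K<\min(N,D)$.

## References

- Andoni, Malkin, Nosatzki. Two party distribution testing: communication and security. ICALP, 2019.
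- Badaracco, Benevedes, Reissel, Harris, Grosso. An end-to-end framework for uncertainty-aware validation of generative models. arXiv:2610.37398, 2026.
- Barnes, Han, Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- Bhattacharya, Valiant. Testing closeness with unequal sized samples. NeurIPS, 2015.
- Chernozhukov, Chetverikov, Kato. Central limit theorems and bootstrap in high dimensions. Ann. Probab., 2017.
- Choi, Jang, Alemi. WAIC, but why? Generative ensembles for robust anomaly detection. 2018.
- De, Nadimpalli, Servedio. Gaussian approximation of convex sets by intersections of halfspaces. FOCS, 2024.
- Diakonikolas, Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
- Greenberg, Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. Statist. Probab. Lett., 2014.
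- Kabanov, Liptser, Shiryaev. On the variation distance for probability measures defined on a filtered space. Probab. Theory Related Fields, 1986.
- Kane. The average sensitivity of an intersection of half spaces. STOC, 2014.
- Klivans, O'Donnell, Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- Laine, Tomlin. Testing for typicality with respect to an ensemble of learned distributions. arXiv:2011.06041, 2020.
- Le Lan, Dinh. Perfect density models cannot guarantee anomaly detection. Entropy, 2021.
- Morningstar, Ham, Gallagher, Lakshminarayanan, Alemi, Dillon. Density of states estimation for out-of-distribution detection. AISTATS, 2021.
- Nalisnick, Matsukawa, Teh, Lakshminarayanan. Detecting out-of-distribution inputs to deep generative models using typicality. arXiv:1906.02994, 2019.
- Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. GAFA Seminar Notes, 2003.
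- O'Donnell, Servedio, Tan. Fooling polytopes. STOC, 2019.
- Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- Petrov. *Limit Theorems of Probability Theory*. Oxford, 1995.
- Valiant, Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput., 2017.
- Wang, Dai, Wipf, Zhu. Further analysis of outlier detection with deep generative models. NeurIPS, 2020.

## A Appendix

### A.1 Proof of Theorem 1

In the lower bounds we condition on the ensemble. The acceptance region is then a fixed intersection of half-spaces $A=H_1\cap\dots\cap H_{2K}$. Let $\kappa(v)$ be the least $k$ with $v\notin H_k$, and set $\kappa(v)=\infty$ on $A$. Since $\kappa$ takes at most $3K$ values, its entropy is at most $L$.

**Lemma 1.** *Let $X,Y$ have any joint law, let $Z=X-Y$, and let $\nu$ be any symmetric law. Then*

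$$\mathbb P(\text{exactly one of }X,Y\text{ lies in }A)\le2\sum_{V\in\{X,Y\}}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Z\mid\kappa(V)),\nu\big).$$

*Proof.* Let $a_k$ be the outward normal of $H_k$. Put $s_k=\operatorname{sign}\langle a_k,Z\rangle$ and $s_\infty=0$. We claim that the indicator of the event is at most $s_{\kappa(X)}-s_{\kappa(Y)}$.

If $\kappa(X)=\kappa(Y)$, both sides vanish. If $k=\kappa(X)<\kappa(Y)$, then $Y\in H_k$ and $X\notin H_k$, so $s_k=1$. The right side is then nonnegative, and it equals $1$ if $Y\in A$. The remaining case is symmetric.

Now take expectations, using that each $s_k$ is bounded by $1$ and has mean zero under $\nu$. ∎

We also use a standard consequence of the inequality $s\,\mathbb E_Qf\le\mathrm{KL}(Q\|\pi)+\log\mathbb E_\pi e^{sf}$. If $\log\mathbb E_\pi e^{sf}\le vs^2$ for $|s|\le1/b$, then optimizing over $s$ gives

$$|\mathbb E_Qf|\le2\sqrt{v\,\mathrm{KL}(Q\|\pi)}+2b\,\mathrm{KL}(Q\|\pi).\tag{2}$$

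*Proof of Theorem 1.* Put $\rho=e^{-\sigma^2}/8$ and $\eta=2\varepsilon/\rho$. For small $c_\sigma$ we have $\eta\le1/2$.

*Alternatives.* For $z\sim\mathcal N(0,I_D)$, set

$$G=\langle z,\varphi\rangle/\sqrt D,\qquad u_z=\tfrac\eta2(\sin G-\mathbb E_p\sin G),\qquad r_z=p\,(1+u_z).$$

Then $|u_z|\le\eta$ and $u_{-z}=-u_z$.

For fixed $x$ we have $\mathbb E_z[G\sin G]=ae^{-a/2}$, where $a=\|\varphi(x)\|^2/D\le\sigma^2$ and $\mathbb E_pa=1$. Hence $\mathbb E_z\langle z/\sqrt D,\mathbb E_{r_z}\varphi\rangle\ge\frac\eta2e^{-\sigma^2/2}$. Cauchy–Schwarz gives $\mathbb E_z\|\mathbb E_{r_z}\varphi\|^2\ge2\rho\eta^2$.

By Bessel's inequality,

$$\|\mathbb E_{r_z}\varphi\|^2\le\mathbb E_pu_z^2\le\min\{\eta^2,\ 2\eta\,\mathrm{TV}(r_z,p)\}.$$

So with probability at least $\rho$ we have $\|\mathbb E_{r_z}\varphi\|^2\ge\rho\eta^2$, and then $r_z\in\mathcal R$.

*Coupling.* Given $z$, draw i.i.d. pairs $(x_i,y_i)$ with marginals $r_z$ and $p$, as follows. With probability $\mathrm{TV}(r_z,p)$ the pair is *moved*, and $x_i,y_i$ are independent with densities proportional to $p(u_z)_+$ and $p(u_z)_-$. Otherwise $x_i=y_i$, with density proportional to $\min(p,r_z)$.

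Let $X,Y$ be the vectors of summed log-likelihoods of the two batches. Replacing $z$ by $-z$ swaps the two laws in a moved pair, so $Z=X-Y$ is symmetric.

Given $z$ and $x^n$, the pairs are moved independently, with probabilities $(u_z)_+(x_i)/(1+u_z(x_i))\le\eta$. Thus $Z$ can be generated from $(z,R,x_R)$ and fresh randomness, where $R$ contains each index independently with probability $\eta$. The $x_i$ are independent given $z$, so the chain rule gives

$$I(\kappa(X);x_R\mid R,z)\le\eta\sum_iI(\kappa(X);x_i\mid x_{<i},z)\le\eta L.$$

The same argument applies to $y^n$, which is independent of $z$. Therefore

$$I(\kappa(X);Z)\le I(\kappa(X);z)+\eta L,\qquad I(\kappa(Y);Z)\le\eta L.$$

*Information about $z$.* In any unit direction, the score $\nabla_z\log r_z(x_i)$ has mean $0$, variance at most $\eta^2/D$, and absolute value at most $2\eta\sigma$. The score of the batch in that direction therefore satisfies the hypothesis of (2) with $v=n\eta^2/D$ and $b=2\eta\sigma$.

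Let $P_k(z)=\mathbb P(\kappa(X)=k\mid z)$. Then $\nabla\log P_k$ is the conditional mean of the batch score given $\kappa(X)=k$, and (2) yields

$$\|\nabla\log P_k\|^2\le Cv\log(1/P_k)+Cb^2\log^2(1/P_k).$$

The total probability of indices with $\log(1/P_k)>L+y$ is at most $e^{-y}$, so $\sum_kP_k\log^2(1/P_k)\le CL^2$. The Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(P)\le\frac12\mathbb E[P\|\nabla\log P\|^2]$ now gives

$$I(\kappa(X);z)=\sum_k\mathrm{Ent}(P_k)\le C(vL+b^2L^2).$$

*Conclusion.* Whenever $r_z\in\mathcal R$, a successful test decides differently on the two batches with probability at least $1/2$. Apply Lemma 1 with $\nu=\mathrm{Law}(Z)$ and Pinsker's inequality, and average over the ensemble. This gives

$$\rho/2\le C\big(n\eta^2L/D+\eta L+\sigma^2\eta^2L^2\big)^{1/2}.$$

For small $c_\sigma$ the last two terms can be absorbed into the left side, and the theorem follows. ∎

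### A.2 Proof of Theorem 2(a)

Let $J=\lfloor D/4\rfloor$ and $\eta=8\varepsilon$. For independent uniform signs $z_j$, $j\le J$, give symbols $2j-1$ and $2j$ the masses $(1\pm\eta z_j)/D$. This alternative is at distance $J\eta/D\ge\varepsilon$ from $p$.

Call $m_j=N_{2j-1}+N_{2j}$ the *load* of pair $j$, and put $i_j=N_{2j-1}$. The loads and the counts of unpaired symbols have the same joint law under both hypotheses, and our couplings keep them fixed. Given them, the $i_j$ are independent. At load $m$, their laws under $p$ and under the random alternative are

$$b=\mathrm{Bin}(m,\tfrac12)\qquad\text{and}\qquad b'=\tfrac12\mathrm{Bin}(m,\tfrac{1+\eta}2)+\tfrac12\mathrm{Bin}(m,\tfrac{1-\eta}2).$$

Put $\Lambda=2n/D$. Since $J\Lambda\le n/2$, the density of the loads with respect to i.i.d. $\mathrm{Poi}(\Lambda)$ loads is

$$\frac{\mathbb P(\mathrm{Poi}(n-J\Lambda)=n-\sum_jm_j)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C.\tag{3}$$

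Fix a real $M$ with

$$\gamma:=\log(M/\Lambda)\ge8,\qquad\eta M\le1/4,$$

and put $\theta=\eta^2M/\gamma$. A pair is *heavy* if its load exceeds $\max(M,1)$, and *light* otherwise. Let $X$ and $Y$ be the count vectors under the random alternative and under $p$. Let $X'$ be the hybrid that uses $b'$ on light pairs and $b$ on heavy pairs.

**Lemma 2.** $|\mathbb P(X\in A)-\mathbb P(X'\in A)|\le C\min\{De^{-M\gamma/4},\,Ke^{-M\gamma/12}\}$.

*Proof.* Put $\zeta=e^{-M\gamma/4}$ and $\Lambda'=\min(1,\Lambda)$. A heavy load $m$ has probability at most

$$(e\Lambda/m)^m\le e\Lambda'e^{-(\gamma-1)(m-1)}\le e\Lambda'\zeta e^{-m}.$$

Hence $\mathbb E[m_j^2\mathbf 1_{\rm heavy}]\le C\Lambda'\zeta$. A union bound over pairs gives the first estimate.

For the second, obtain $X'$ from $X$ by resampling $i_j$ on heavy pairs. It suffices to show that one half-space separates $X$ from $X'$ with probability at most $C\zeta^{1/3}$.

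Given the fixed counts, the half-space compares $S=\sum_ja_ji_j$ with a threshold, where the $a_j$ are deterministic. Let $S'$ be the value for $X'$. If at most $\zeta^{-2/3}/\Lambda'$ of the $a_j$ are nonzero, a union bound over those pairs suffices. Otherwise choose $h>0$ so that $w_j=\min(1,a_j^2/h^2)$ satisfies $\Lambda'\sum_jw_j=\zeta^{-2/3}$.

Separation requires that $|S-S'|>h$ or that $S$ is within $h$ of the threshold. Given the loads, the differences $i_j-i_j'$ are independent and symmetric. Truncation and Chebyshev's inequality give

$$\mathbb P(|S-S'|>h)\le\sum_j\mathbb E\min\Big(1,\frac{a_j^2(i_j-i_j')^2}{h^2}\Big)\le\sum_jw_j\,\mathbb E[m_j^2\mathbf 1_{\rm heavy}]\le C\zeta^{1/3}.$$

Write $\mathcal Q(\xi,h)=\sup_y\mathbb P(y\le\xi\le y+h)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that for independent $\xi_j$ and $0<h_j\le h$,

$$\mathcal Q\Big(\sum_j\xi_j,h\Big)\le Ch\Big(\sum_jh_j^2\big(1-\mathcal Q(\xi_j,h_j)\big)\Big)^{-1/2}.$$

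Apply it to the terms with $a_j\neq0$, taking $h_j=\min(|a_j|,h)/2$. Every atom of $b'$ is at most $3/4$ when $m\ge1$. So, given the fixed counts, $S$ is within $h$ of the threshold with probability at most $CW^{-1/2}$, where $W=\sum_jw_j\mathbf 1\{m_j\ge1\}$.

For Poisson loads, $\mathbb EW\ge\zeta^{-2/3}/2$ and $\operatorname{Var}W\le\mathbb EW$. Chebyshev's inequality and (3) then give $\mathbb E\min(1,CW^{-1/2})\le C\zeta^{1/3}$ for the actual loads. ∎

**Lemma 3.** $|\mathbb P(X'\in A)-\mathbb P(Y\in A)|\le C(\theta L)^{1/3}$.

*Proof.* We have $b=b'$ for $m\le1$, so we may assume $M\ge2$. We may also assume $\theta L<1$.

*Step 1: a coupling that moves at most one point per pair.* Fix a light load $m$. For $0\le i<m$ put

$$e_i=(m-i)b(i)=(i+1)b(i+1),\qquad\psi_i=\sum_{i'>i}\big(b'(i')-b(i')\big),$$

and set both to zero for $i=-1$ and $i=m$. Differentiating the binomial tail in its parameter gives

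$$\psi_i=\frac{e_i}2\int_0^\eta\big[(1+y)^i(1-y)^{m-1-i}-(1-y)^i(1+y)^{m-1-i}\big]\,dy.$$

Since $(1+\eta)^M\le2$, it follows that $|\psi_i|\le\eta^2|2i-m+1|\,e_i$. As $e_{i-1}+e_i=mb(i)$, we get

$$|b'(i)-b(i)|\le|\psi_{i-1}|+|\psi_i|\le d\,b(i),\qquad d:=\eta^2m(|2i-m|+1)\mathbf 1\{m\ge2\}\le\tfrac18.$$

Couple the values of $i$ under $(Y,X')$ by placing mass $\theta e_i+(\psi_i)_+$ on $(i,i+1)$, mass $\theta e_i+(\psi_i)_-$ on $(i+1,i)$, and the rest on the diagonal. The marginals are correct because $b'(i)-b(i)=\psi_{i-1}-\psi_i$. Since $\theta m\le1/16$, the conditional probability of a move is at most $1/2$ from either side.

The terms $\theta e_i$ are not needed for the marginals. They add extra moves, which hide the informative moves made at large loads.

Let $Z_j\in\{0,\pm1\}$ be the displacement in pair $j$, and identify $X'-Y$ with $(Z_j)_j$. Let $\nu$ be the law of $Z_j$ when the load is $\mathrm{Poi}(\Lambda)$. The reflection $i\mapsto m-i$ shows that $\nu$ is symmetric.

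*Step 2: one pair.* Fix a side $V\in\{X',Y\}$. Let $\pi$ be the law of the state $(m,i)$ on that side when $m\sim\mathrm{Poi}(\Lambda)$. Let $\mathsf W$ be the channel from the state to the displacement, so that $\pi\mathsf W=\nu$. Write $H^2(\mu,\nu)=1-\sum\sqrt{\mu\nu}$. We claim that for every law $Q$ of the state,

$$H^2(Q\mathsf W,\nu)\le C\theta\,\mathrm{KL}(Q\|\pi).\tag{4}$$

Let $f=\mathsf W(+1\mid\cdot)/\theta$; the displacement $-1$ is treated identically. On heavy states $f=0$. On light states, Step 1 gives $f\ge i^*/2$ and $|f-i^*|\le Cd/\theta$, where $i^*=i$ for $X'$ and $i^*=m-i$ for $Y$. In particular,

$$\mathbb E_\pi f\ge\tfrac\Lambda4\,\mathbb P(m\le M-1)\ge\Lambda/8.$$

The function $y\mapsto\log(y/\Lambda)/y$ decreases for $y\ge e\Lambda$. So $m\gamma/M\le4$ when $m\le e^4\Lambda$, and $m\gamma/M\le\log(m/\Lambda)$ when $e^4\Lambda\le m\le M$. Consequently, on all states,

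$$|f-\Lambda/2|\le C\big(|i-\Lambda/2|+|m-i-\Lambda/2|+\mathbf 1\{m\ge2\}+g\big),$$

where $g=(m-1)\log(m/\Lambda)\,\mathbf 1\{m\ge\max(2,e^4\Lambda)\}$.

Each of these four terms $w$ satisfies $\mathbb E_\pi\cosh(sw)\le e^{C\Lambda s^2}$ for $|s|\le1/4$. On the side $Y$, this holds for the first two because $i$ and $m-i$ are $\mathrm{Poi}(\Lambda/2)$. It holds for the third because $\mathbb P(m\ge2)\le\Lambda$. For the fourth,

$$\mathbb E_\pi\cosh(sg)-1\le16s^2\sum_{m\ge\max(2,e^4\Lambda)}\Big(\frac{e\Lambda}m\Big)^m\Big(\frac m\Lambda\Big)^{(m-1)/4}\le16s^2e\Lambda\sum_{m\ge2}e^{-2(m-1)}.$$

On the side $X'$ we have $b'\le2b$, which at most doubles $\mathbb E\cosh(sw)-1$.

Symmetrization and convexity of $\cosh$ now give, for $|s|\le c$,

$$\mathbb E_\pi e^{s(f-\mathbb E_\pi f)}\le\mathbb E_\pi\cosh\big(2s(f-\Lambda/2)\big)\le e^{C\Lambda s^2}.$$

By (2), $\Delta:=|\mathbb E_Qf-\mathbb E_\pi f|\le C(\sqrt{\Lambda\,\mathrm{KL}}+\mathrm{KL})$, where $\mathrm{KL}=\mathrm{KL}(Q\|\pi)$. Therefore

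$$\big(\sqrt{\mathbb E_Qf}-\sqrt{\mathbb E_\pi f}\big)^2\le\min(\Delta,8\Delta^2/\Lambda)\le C\,\mathrm{KL}.$$

This bounds the contributions of the displacements $\pm1$ to $2H^2=\sum(\sqrt{Q\mathsf W}-\sqrt\nu)^2$. The contribution of $0$ is at most their sum, because $|\sqrt{1-\alpha}-\sqrt{1-\alpha'}|\le|\sqrt\alpha-\sqrt{\alpha'}|$ for $\alpha,\alpha'\le1/2$. This proves (4).

*Step 3: all pairs.* Let $\kappa=\kappa(V)$, let $\xi_j$ be the state of pair $j$, and put $h_j=H^2(\mathrm{Law}(Z_j\mid\kappa,Z_{<j}),\nu)$. Given $V$, the $Z_j$ are independent with laws $\mathsf W(\cdot\mid\xi_j)$. Apply (4), convexity of KL, the chain rule and (3), in that order:

$$\mathbb E\sum_jh_j\le C\theta\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi_j\mid\kappa,\xi_{<j})\,\|\,\pi\big)=C\theta\big[I(\kappa;\xi)+\mathrm{KL}(\mathrm{Law}(\xi)\|\pi^J)\big]\le C\theta L.$$

Fix $\kappa$ and $s\in(0,1)$. Let $\tilde Q$ follow the conditional laws of $Z_j$ as long as $h_1+\dots+h_j\le s$, and follow $\nu$ afterwards. It differs from $\mathrm{Law}(Z\mid\kappa)$ by at most $\mathbb P(\sum_jh_j>s\mid\kappa)$ in total variation.

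The affinity $\sum\sqrt{\tilde Q\,\nu^J}$ is an average of products $\prod_j(1-h_j)$ over the steps before the switch. It is thus at least $1-s$, so $\mathrm{TV}(\tilde Q,\nu^J)\le\sqrt{2s}$. Hence

$$\mathbb E\,\mathrm{TV}(\mathrm{Law}(Z\mid\kappa),\nu^J)\le\sqrt{2s}+C\theta L/s.$$

Take $s=(\theta L)^{2/3}$ and apply Lemma 1. ∎

*Proof of Theorem 2(a).* An orthonormal basis of the mean-zero functions on $[D]$ satisfies Theorem 1 with $D-1$ features and $\sigma=1$. If $\varepsilon L\le c_1$, that theorem gives $n^*\ge cD\ell/t^2$, which suffices.

Now suppose $\varepsilon L>c_1$. Let $a\ge4e^8$ and $B$ be constants chosen below, and put $y=Bt$. Assume $\Lambda\le\ell/\sinh^2y$, and take

$$M=a\ell(1+y)/y^2.$$

Since $\sinh y\ge ye^y/(1+2y)$, we have $M/\Lambda\ge ae^y/4$, and so $\gamma\ge y+8$. It follows that

$$M\gamma\ge a\ell,\qquad\theta L\le\frac{64a}{B^2},\qquad\varepsilon M=\frac a{B^2\varepsilon L}+\frac aB\sqrt{\frac\ell L}\le\frac a{B^2c_1}+\frac aB.$$

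Choose $a$ so that the bound in Lemma 2 is at most $1/8$. This is possible because $\min(K,D)\le e^\ell$ and $\ell\ge1$. Then choose $B$ so that $\eta M\le1/4$ and the bound in Lemma 3 is at most $1/8$.

For every ensemble, the two acceptance probabilities now differ by at most $1/4$. A successful test needs an average difference of at least $1/2$. Hence $n^*\ge D\ell/(2\sinh^2Bt)\ge D\ell/\sinh^2(2Bt)$. ∎

### A.3 Proof of Theorem 2(b) and (c)

By Section 2.2 it is enough to construct slabs of the form (1). Recall that $\lambda=n/D$, and put $\chi^2=D\|r-p\|_2^2\ge4\,\mathrm{TV}(r,p)^2$.

**Lemma 4.** *If $n\ge\sqrt D$, some $K$-member test errs with probability at most $0.02$ under $p$ and under every $r$ with $\lambda\chi^2\ge C/\min(L,\sqrt D)$.*

*Proof.* Let the $f_k$ be independent standard Gaussian vectors. Given the batch, the statistics in (1) are i.i.d. $\mathcal N(0,V)$, where

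$$V=\sum_x(N_x-\lambda)^2=n-n^2/D+\sum_{i\ne i'}\mathbf 1\{x_i=x_{i'}\}.$$

Put $\mu=n(n-1)\chi^2/D$. Then $\mathbb EV=n-\lambda+\mu$, and the variance formula for U-statistics gives

$$\operatorname{Var}V\le2n^2\|r\|_2^2+4n^3\sum_xr(x)(r(x)-1/D)^2\le C(n^2/D+\mu+\lambda\mu+\mu^{3/2}).$$

Under $p$, we get $V\le V_0:=n(1+C/\sqrt D)$ with probability at least $0.99$. Under the stated alternatives, $\mu$ is at least a large multiple of $n/\sqrt D\ge\max(1,\lambda)$. So $V\ge n(1+\lambda\chi^2/8)$ with probability at least $0.99$.

Let $y_0$ and $y_1$ be the $0.01$ and $0.99$ quantiles of the largest of $K$ absolute standard Gaussians. The Gaussian tail estimate gives $y_0^2,y_1^2=2L-\log L+O(1)$, so $y_1^2/y_0^2\le1+C/L$. The threshold $\tau_k=y_1\sqrt{V_0}$ therefore works. ∎

Let $F_j=\mathbb P(\mathrm{Bin}(n,1/D)\ge j)$. For $1\le m\le n$ we have

$$(\lambda/m)^me^{-2\lambda}\le F_m\le(e\lambda/m)^m.\tag{5}$$

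**Lemma 5.** *There are absolute constants $C_0,c_0$ with the following property. Let $m$ be an integer with $\max(2,16\lambda)\le m\le1/\varepsilon$, and put $s=\lceil C_0/(m\varepsilon)^2\rceil$. Suppose that $n\ge\sqrt D$ and $e^s/D\le F_m\le c_0\lambda\varepsilon^2$. Then some test with at most $F_m^{-3s}$ members succeeds.*

*Proof.* Comparing consecutive binomial probabilities gives $F_{j+1}\le F_j/8$ for $j\ge m$. Also $F_m\le5^{-m}$ by (5). Put $\rho_x=Dr(x)$, $B=1/(4mF_m)\ge2$ and $\delta=m^2\varepsilon^2/100$.

*Step 1: concentrated alternatives.* Let $h$ be the $r$-mass of $\{x:\rho_x>B\}$. If $h>m\varepsilon^2/20$, then $\lambda\chi^2\ge\lambda hB/4\ge1/(320c_0)$. For small $c_0$, one member from Lemma 4 detects $r$. We include that member, and assume from now on that $h\le m\varepsilon^2/20$.

*Step 2: other alternatives have more large counts.* For $m\le j\le n$, let $g(\rho)=\mathbb P(\mathrm{Bin}(n,\rho/D)\ge j)$, and let $\bar g$ be its tangent line at $1$. We have $g'(\rho)\propto\rho^{j-1}(1-\rho/D)^{n-j}$ and $g'(1)=j(F_j-F_{j+1})$. We compare $g$ with $\bar g$ on three ranges.

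- For $0\le v\le1$, we have $g'(1-v)\le g'(1)e^{-v(j-1-2\lambda)}\le g'(1)e^{-mv/4}$. Hence $(g-\bar g)(1-v)\ge g'(1)\Psi(v)$, where $\Psi(v)=\int_0^v(1-e^{-my/4})\,dy$. This function is convex and increasing, and $\Psi(\varepsilon)\ge m\varepsilon^2/10$.
- On $[1,B]$ we have $g\ge\bar g$. Up to $\rho=D(j-1)/(n-1)$ this follows from convexity. Beyond that point $g\ge1/4$, because a binomial variable with mean above $1$ reaches its mean with probability at least $1/4$ (Greenberg and Mohri, 2014). Meanwhile $\bar g\le jF_jB\le1/4$.
- For $\rho>B$, we have $g(\rho)\ge g(1)\ge\bar g(\rho)-g'(1)\rho$.

The average of $\rho_x$ is $1$, and the average of $(1-\rho_x)_+$ is at least $\varepsilon$. Let $\hat F_j$ be the fraction of symbols with count at least $j$. Jensen's inequality gives

$$\mathbb E_r\hat F_j\ge F_j+g'(1)(m\varepsilon^2/10-h)\ge e^{3\delta}F_j.$$

Multinomial counts are negatively associated, so $\operatorname{Var}\hat F_j\le\mathbb E\hat F_j/D$. Let $m_1$ be the largest $j$ with $F_j\ge s^2/D$; then $m_1\ge m$. Note that $s\delta\ge C_0/100$ and that the $F_j$ decay geometrically. For large $C_0$, Chebyshev's inequality shows that each of the following holds with probability at least $0.99$, simultaneously for $m\le j\le m_1$:

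$$\hat F_j\le e^\delta F_j\ \text{ under }p,\qquad\hat F_j\ge e^{2\delta}F_j\ \text{ under }r.\tag{6}$$

*Step 3: amplifying the gap.* For $y>0$, define a variable $\xi_y\in\{0,\dots,m_1-m+1\}$ by

$$\mathbb P(\xi_y\ge i)=1-\exp(-yF_{m-1+i}/F_m),\qquad1\le i\le m_1-m+1.$$

Let $\Phi(y)$ be the probability that $s$ independent copies sum to at least $s/2$. This function is continuous and increasing, and $\Phi(1)\ge1/2$. Since $\mathbb E4^{\xi_y}\le1+6y$, we have $\Phi(1/30)\le0.6^s\le e^{-s/2}$.

Start from a point of $[1/30,1]$ where $\Phi=e^{-s/2}$, and multiply repeatedly by $e^\delta$. Within $4/\delta$ steps we pass $1$, and $\Phi$ has grown by a factor of at least $e^{s/2}/2$. So for large $C_0$ there is $y\le1$ with

$$\Phi(y)\ge e^{-s/2},\qquad\Phi(e^\delta y)\ge400\,\Phi(y).$$

Put $R=\lceil3/\Phi(e^\delta y)\rceil\le4e^{s/2}$ and $G=ye^{-\delta}/F_m$.

A *group* consists of $\mathrm{Poi}(G)$ independent uniform symbols. Its score is the largest value of $(N_x-m+1)_+$ in the group, or $0$ if the group is empty. Draw $R$ independent *teams* of $s$ independent groups each. Reject if some team has total score at least $s/2$.

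Given the batch, the scores are i.i.d., and each is at least $i\ge1$ with probability $1-\exp(-G\hat F_{m-1+i})$. Under $r$ and (6), they stochastically dominate $\xi_{e^\delta y}$. We then reject with probability at least $1-e^{-3}$.

Under $p$ and (6), the scores truncated at $m_1-m+1$ are dominated by $\xi_y$. They cause rejection with probability at most $R\Phi(y)\le0.01$. Truncation changes some score with probability at most $RsGF_{m_1+1}\le4s^3e^{-s/2}\le0.01$.

*Step 4: counting members.* A team accepts exactly when $\sum_{a\in I}(N_{x_a}-m+1)<s/2$ for every nonempty set $I$ of its groups and every choice of one symbol $x_a$ from each. Since $m-1\ge2\lambda$, each such constraint is a slab (1) whose lower side is vacuous.

The expected number of constraints is at most $R(1+G)^s$. If the number exceeds $100R(1+G)^s$, which has probability at most $0.01$, we drop them all. Including the member from Step 1, we use at most $F_m^{-3s}$ members, and both error probabilities are below $1/4$. ∎

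*Proof of Theorem 2(b).* Choose a small constant $\beta$, and then a large constant $t_0$ with $e^{\beta t_0}\ge32$. If $t\le t_0$, Lemma 4 gives $n^*\le CD/(\varepsilon^2L)=CD\ell/t^2$, which suffices.

Let $t>t_0$. Our assumptions imply $t\le\ell$ and $L\le\ell^{3/2}$. Take

$$m=\max(2,\lfloor\ell/t\rfloor),\qquad n=\lceil Dme^{-\beta t}\rceil.$$

Then $\ell/(2t)\le m\le2\ell/t$, $m\varepsilon\le1$, $\lambda\le m/16$ and $n\ge\sqrt D$. Also $s\le CL/\ell\le C\sqrt\ell$. By (5),

$$F_m\ge e^{-4\beta\ell},\qquad F_m/\lambda\le2e^{-\beta t(m-1)/2}\le2e^{-\beta\ell/8}.$$

Since $t_0\le\ell\le\log D$ and $\varepsilon^2=t^2/(L\ell)\ge\ell^{-5/2}$, the hypotheses of Lemma 5 hold for small $\beta$ and large $t_0$. The test uses at most $e^{12\beta s\ell}\le e^{L/2}\le K$ members, and we repeat members to reach exactly $K$. Hence $n^*\le4D\ell e^{-\beta t}\le D\ell/\sinh^2(\beta t/2)$. ∎

*Proof of Theorem 2(c).* If $3K\le D^{c/\varepsilon^2}$, then $t\le\sqrt c\log D$. For small $c$, part (a) gives $n^*\ge D^{0.99}$.

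For the second claim, apply Lemma 5 with $m=2$ and $n=\lceil4e^{s/2}\sqrt D\rceil$, where $s\le C/\varepsilon^2$. By (5), its hypotheses hold once $D$ is large in terms of $\varepsilon$. The test has at most $D^{3s}$ members. ∎

### A.4 Proof of Theorem 3

Condition on the training counts $n_x$. A posterior draw is a normalized vector of independent $\mathrm{Gamma}(1+n_x)$ variables, and the normalization cancels in $f(x)-f(y)$. We may therefore treat the coordinates $f_k(x)$ as independent differences of two log-gamma variables. They are symmetric, with variance

$$w_x=2\sum_{i\ge1}(n_x+i)^{-2}\in\Big[\frac2{1+n_x},\frac4{1+n_x}\Big]$$

and fourth cumulant $12\sum_{i\ge1}(n_x+i)^{-4}\le3w_x^2$.

Put $S=\sum_xw_x(r(x)-p(x))^2$. Under the null hypothesis $S=0$. Under an alternative, Cauchy–Schwarz gives $S\ge S_0:=8\varepsilon^2/(N+D)$. The threshold of the test is $S_0/2$.

Let $v_i=\mathrm{diag}(w)^{1/2}(e_{x_i}-e_{y_i})$, where $e_x$ is a standard basis vector. Let $\mathsf A$ be the average of $v_iv_{i'}^\top$ over $i\ne i'$. Given the data, $U$ is an average of $K'$ independent quadratic forms. It has mean $\operatorname{tr}\mathsf A$ and variance at most $C\|\mathsf A\|_F^2/K$.

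The $v_i$ are i.i.d., with $\|\mathbb Ev_i\|^2=S$ and covariance at most $\mathrm{diag}(w(p+r))$. Put $b=\|w(p+r)\|_2$ and $\tau=\|w(p+r)\|_1$. The Hoeffding decompositions of $\operatorname{tr}\mathsf A$ and $\mathsf A$ give

$$\mathbb EU=S,\qquad\operatorname{Var}U\le C\Big(\frac{Sb}n+\frac{b^2}{n^2}+\frac{(S+\tau/n)^2}K\Big).$$

Since $w\le4$, we have $b\le2\|wp\|_2+2\sqrt S$ and $\tau\le2\|wp\|_1+2\sqrt{DS}$.

The binomial counts satisfy $\mathbb E(1+n_x)^{-1}\le1/(Np(x))$ and $\mathbb E(1+n_x)^{-2}\le2/(Np(x))^2$. Hence $\mathbb E\|wp\|_1\le C\min(1,D/N)$ and $\mathbb E\|wp\|_2^2\le C\min(1/N,D/N^2)$. With probability at least $0.9$ over the training set, therefore,

$$\|wp\|_1\le\frac{CD}{N+D},\qquad\|wp\|_2\le\frac{CD}{(N+D)\sqrt{\min(N,D)}}.$$

Let $n\ge C_1D/(\varepsilon^2\sqrt{\min(K,N,D)})$ and $\bar S=\max(S,S_0)$. The assumption $N\le D/\varepsilon^2$ gives $\varepsilon^4/D\le S_0$. On the event above, both $b/n$ and $\tau/(n\sqrt K)$ are then at most $C\bar S/C_1$. Thus

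$$\operatorname{Var}U\le C\bar S^2(1/C_1+1/K).$$

For large $C_1$ and $K$, Chebyshev's inequality bounds each conditional error probability by $0.1$. Each unconditional error probability is at most $0.2$. ∎
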